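# Formal Feature Attribution with Logarithmically Many Unsatisfiable Calls per Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal feature attribution (FFA) scores a feature by the share of abductive explanations (AXp's) that contain it. It is computed by enumerating AXp's together with contrastive explanations (CXp's) using a reasoning oracle, whose unsatisfiable calls are the expensive ones. With $n$ features and $M$ explanations in total, the standard enumeration algorithms may make $\Theta(nM)$ such calls.

This paper shows that $O(M\log n)$ unsatisfiable calls always suffice, together with $O(nM\log n)$ satisfiable calls. The algorithm is deterministic and rests on a structural theorem: only $2^{O(M\log^2 n)}$ monotone Boolean functions have $M$ minimal true and maximal false points, even when $M$ is exponential in $n$. We also prove a trade-off between the two kinds of calls. It shows that our pair of bounds is optimal in the worst case up to polylogarithmic factors in $n$, even for randomized algorithms that only approximate one FFA value within 0.49. The results concern oracle calls rather than running time.

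## 1 Introduction

Decisions made by machine learning models often have to be justified, and formal explainability offers justifications that can be proved correct. An *abductive explanation* (AXp) is a minimal set of features whose values force the decision (Shih, Choi, and Darwiche 2018; Ignatiev, Narodytska, and Marques-Silva 2019). A *contrastive explanation* (CXp) is a minimal set of features whose values can be altered so as to overturn it. Each of the two families consists of the minimal hitting sets of the other (Ignatiev et al. 2020). *Formal feature attribution* (FFA) summarizes the AXp's by recording how often each feature occurs in them (Yu, Ignatiev, and Stuckey 2023; see also Biradar et al. 2023).

FFA is obtained by enumerating both families with the MARCO algorithm (Liffiton et al. 2016), which repeatedly asks an oracle whether a formula is satisfiable. Yu, Farr, Ignatiev, and Stuckey (2023) speed up the convergence of this process by switching its target from CXp's to AXp's. One of their switching criteria is designed to avoid unsatisfiable (UNSAT) calls, which cost much more than satisfiable (SAT) ones. Their evidence is experimental, and it raises two questions. How few UNSAT calls can an enumeration strategy make? And can it make substantially fewer calls if approximate FFA is enough?

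In abstract terms, the task is to identify a monotone Boolean function by queries. Suppose there are $n$ features and $M$ explanations. The classical algorithms make $O(nM)$ calls (Gainanov 1984; Bioch and Ibaraki 1995; Gunopulos et al. 1997), and $M$ calls are necessary. Kurz (2014) showed that the best possible deterministic overhead per explanation lies between about $\log n$ and $n$. When AXp's and CXp's are equally numerous, the classical analyses also allow order $n$ UNSAT calls per explanation. Recent progress on the running time of hitting set dualization (Elbassioni, Gajjala, and Ray 2026; Kobayashi, Kurita, and Wasa 2026) concerns a different resource and leaves these counts unchanged.

The main result of this paper reduces the number of UNSAT calls per explanation from $O(n)$ to $O(\log n)$, for every classifier and instance. The number of SAT calls per explanation is $O(n\log n)$. If quasi-polynomially many SAT calls per explanation are allowed, then one UNSAT call per AXp, plus $\varepsilon M$ more, is enough. Neither overhead depends on $M$.

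The reason is that a complete set of explanations carries far less information than its written size suggests. A single explanation may take $n$ bits to specify, but we show that all of them together can be encoded in $O(\log^2 n)$ bits each.

The second result is that little more can be saved. On suitable instances, any algorithm that approximates FFA with $P$ UNSAT calls and $N$ SAT calls has $P=\Omega(M)$ and $P(N+M)\ge nM^2/(\log n)^{O(1)}$. Thus the factor $n$ can be moved onto the cheap calls, and once it is moved there it cannot be removed.

## 2 Preliminaries

Throughout, $\log$ is the binary logarithm and $\ln$ the natural one. We use the standard fact that, for real $a\ge d>0$, a set with at most $a$ elements has at most $(ea/d)^d$ subsets of size at most $d$.

### 2.1 Formal Explainability and Feature Attribution

Let $\mathcal F=\{1,\dots,n\}$ be the set of features, where $n\ge2$. Let $\kappa$ be a classifier and $\mathbf v$ a point with $\kappa(\mathbf v)=c$. An *oracle call* on $S\subseteq\mathcal F$ decides whether

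$$\bigwedge_{i\in S}(x_i=v_i)\ \wedge\ (\kappa(\mathbf x)\ne c)$$

is satisfiable. If the answer is UNSAT, put $f(S)=1$ and call $S$ *true*. Otherwise put $f(S)=0$ and call $S$ *false*.

The function $f$ is monotone, and $f(\mathcal F)=1$. Conversely, every such function arises from a classifier on Boolean features: take $\kappa(\mathbf x)=f(\{i:x_i=1\})$ and $\mathbf v=(1,\dots,1)$.

For any monotone $f$, let $\mathbb A$ be its family of minimal true sets and $\mathbb B$ its family of maximal false sets. The AXp's are the members of $\mathbb A$, and the CXp's are the complements of the members of $\mathbb B$. We call the members of $\mathbb A\cup\mathbb B$ *border sets* and write $M(f)=|\mathbb A|+|\mathbb B|$. The attribution of feature $i$ is

$$\mathrm{ffa}(i)=\frac{|\{A\in\mathbb A: i\in A\}|}{|\mathbb A|}.$$

### 2.2 The Cost of Computing FFA

An algorithm learns about the classifier only through the one-bit answers to its oracle calls. We count UNSAT and SAT calls separately, and do not charge for other computation.

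When MARCO targets AXp's, it tests a minimal set that is contained in no known member of $\mathbb B$. When it targets CXp's, it tests a maximal set that contains no known member of $\mathbb A$. If the test does not yield the targeted kind of explanation, one of the other kind is *extracted* by trying to add or delete the features one at a time.

**Example.** No rule for switching between these two modes avoids $\Omega(nM)$ UNSAT calls. Let $n=4k-2$, and let $S$ be true when it contains at least $k$ of the first $2k-1$ features. Extracting an AXp takes an UNSAT call for each of the other $2k-1$ features. Extracting a CXp takes $k$ UNSAT calls.

Join $A\in\mathbb A$ to $B\in\mathbb B$ when $|A\setminus B|=1$. A border set can be found without extraction only after all its neighbors are known. The graph is regular and bipartite, so it has a perfect matching. Hence at least $M/2$ explanations are extracted.

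### 2.3 Interval-Related Notation

For $X\subseteq Y\subseteq\mathcal F$, the *interval* $[X,Y]$ consists of the sets $S$ with $X\subseteq S\subseteq Y$. Its *dimension* is $|Y|-|X|$. There are $3^n$ intervals.

A set $A\in\mathbb A$ *touches* $[X,Y]$ if $A\subseteq Y$. In that case, a fraction $2^{-|A\setminus X|}$ of the interval's members contain $A$. A set $B\in\mathbb B$ *touches* $[X,Y]$ if $X\subseteq B$. In that case, a fraction $2^{-|Y\setminus B|}$ of the members are contained in $B$.

## 3 The Oracle Complexity of Formal Feature Attribution

Section 3.1 establishes what no algorithm can achieve, even approximately. Section 3.2 proves the encoding theorem. Section 3.3 turns it into an exact algorithm that nearly meets the lower bound.

### 3.1 Approximation Requires Many Calls

The hard instances are random functions whose border lies mostly in the two middle levels of a cube, close to being an antichain. (Functions whose border is exactly an antichain are studied by Boros, Erdős, and Turán (2026).) Any one of their AXp's might conceal enough further AXp's to change the attribution completely. An algorithm must therefore find nearly all of them, and we bound its cost by counting the possible sequences of answers.

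**Theorem 1.** *There is a constant $C$ such that, for every sufficiently large $n$, the following holds for some $M_n=2^{\Theta(n)}$. Suppose that a randomized algorithm, on every instance with $n$ features and at most $M_n$ explanations,*

- *makes at most $P$ UNSAT calls and at most $N$ SAT calls, and*
- *returns $\mathrm{ffa}(1)$ within additive error $0.49$ with probability at least $2/3$.*

*Then*

$$P\ge \frac{M_n}{C}\qquad\text{and}\qquad P\,(N+M_n)\ge\frac{nM_n^2}{(\log n)^C}.$$

*Proof.* Put $k=\lfloor n/4\rfloor$, and fix a set $K$ of $2k-1$ features other than feature 1. Define

$$Q=\binom{2k-1}{k},\qquad \rho=\frac{\ln k}{k},\qquad D=\rho Q,\qquad \gamma=\frac{2\ln\ln k}{\ln k},\qquad M_n=\lceil10^5D\rceil .$$

The set $K$ has $Q$ subsets of size $k-1$, the same number of size $k$, and at most $Q$ of any other size. Define $p$ by $(1-p)^k=\rho$. Then $p=1-e^{-(\ln k-\ln\ln k)/k}$, so for large $k$ we have $(1-2\gamma/3)\rho\le p\le\rho$.

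*A random function with a small border.* Form a family $Z$ by including each $(k-1)$-subset of $K$ independently with probability $p$. For $S\subseteq K$, let $g_Z(S)=1$ exactly when $S$ contains a member of $Z$ or $|S|\ge k+1$. Let $W$ be the family of false $k$-sets.

Every border set of $g_Z$ is of one of five kinds:

1. a member of $Z$;
2. a member of $W$;
3. a $(k+1)$-set all of whose $k$-subsets are in $W$;
4. a $(k-2)$-set all of whose $(k-1)$-supersets are in $Z$;
5. a $(k-1)$-set outside $Z$ all of whose $k$-supersets are true.

A set of the appropriate size is of any given one of the first four kinds with probability at most $\rho$. For the fifth kind, a $(k-1)$-set has $k$ supersets of size $k$, and no two of them share another $(k-1)$-subset. The probability is therefore at most

$$\bigl(1-(1-p)^{k-1}\bigr)^k\le(1-\rho)^k\le1/k\le\rho .$$

Thus the expectation of $M(g_Z)$ is at most $5D$. Call $Z$ *good* if

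$$M(g_Z)\le50D,\qquad (1-\gamma)D\le|Z|\le(1+\gamma)D,\qquad |W|\le(1+\gamma)D .$$

The variable $|Z|$ has mean $pQ$ and variance at most $D$. The variable $|W|$ has mean $D$. Its variance is at most $k^2D$, because each $k$-set shares a $(k-1)$-subset with at most $k^2$ sets of size $k$. Since $D$ is exponential in $k$, the inequalities of Markov and Chebyshev show that $Z$ is good with probability at least $0.8$.

*Concealing explanations.* Let $r$ be least such that $G=\binom{2r-1}{r}\ge10^4D$. Consecutive coefficients of this form have ratio below 4, so $G<4\cdot10^4D$. Also $r\le k$ for large $k$. We can therefore fix a set $E$ of $2r-1$ features disjoint from $K\cup\{1\}$.

For good $Z$, define $f_Z(S)=g_Z(S\cap K)$. This function has at most $50D$ border sets, and $\mathrm{ffa}(1)=0$.

For $z\in Z$, let $f_{Z,z}$ agree with $f_Z$ except on sets $S$ with $S\cap K=z$. Such a set is declared true exactly when $1\in S$ and $|S\cap E|\ge r$. The new function is monotone, because $g_Z$ is false on all proper subsets of $z$ and true on all its supersets. Its border sets are as follows.

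- Exactly $G$ minimal true sets have $S\cap K=z$, and they all contain feature 1.
- Every other minimal true set is a subset of $K$. It is either minimal true for $g_Z$ or of the form $z\cup\{i\}$. There are at most $50D+k\le51D$ of these.
- At most $G+1$ maximal false sets have $S\cap K=z$.
- Every other maximal false set is the union of $\mathcal F\setminus K$ and a maximal false set of $g_Z$. There are at most $50D$ of these.

Hence $M(f_{Z,z})\le M_n$, and for this function $\mathrm{ffa}(1)\ge G/(G+51D)>0.99$.

*Almost all of $Z$ must be visited.* By comparing its estimate with $1/2$, the algorithm distinguishes $f_Z$ from each $f_{Z,z}$. Say that a run on $f_Z$ *visits* $z$ if it makes a call on some $S$ with $S\cap K=z$. If it does not, the run on $f_{Z,z}$ with the same random bits is identical, and one of the two runs is wrong. So a distinguisher with error probability at most $\varepsilon$ misses each $z\in Z$ with probability at most $2\varepsilon$.

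With $\varepsilon=1/3$, the expected number of members of $Z$ visited is at least $|Z|/3$. Each visit is an UNSAT call, so $P\ge D/4$. This proves the first inequality.

Now take the majority of $R=O(\log\log n)$ independent runs, so that $\varepsilon\le\gamma/4$. For each good $Z$, Markov's inequality shows that with probability at least $1/2$ at most $\gamma|Z|$ members are missed. We can therefore fix the random bits so that this happens for a collection $\mathcal S$ of good families of total probability at least $0.4$. Each good family has probability at most $p^{|Z|}\le\rho^{(1-\gamma)D}$. Consequently

$$|\mathcal S|\ge0.4\,\rho^{-(1-\gamma)D}.\tag{1}$$

*Counting runs.* Put $d=(1+\gamma)D$, and consider the now deterministic run on $f_Z$ for $Z\in\mathcal S$. A call on $S$ has a predetermined answer unless $S\cap K$ has size $k-1$ or $k$ and has not occurred in an earlier call. Divide the calls without predetermined answers into two sequences, according to this size.

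The sequence for size $k-1$ has at most $|Z|\le d$ UNSAT answers and at most $RN$ SAT answers. The sequence for size $k$ has at most $|W|\le d$ SAT answers and at most $RP$ UNSAT answers.

The whole run can be simulated from the positions of the UNSAT answers in the first sequence and of the SAT answers in the second. The run and the at most $\gamma d$ missed members determine $Z$. Therefore

$$|\mathcal S|\le\Bigl(e\,\frac{RN+d}{d}\Bigr)^{d}\Bigl(e\,\frac{RP+d}{d}\Bigr)^{d}\Bigl(\frac{eQ}{\gamma d}\Bigr)^{\gamma d}.\tag{2}$$

Combine (1) and (2), take logarithms, and divide by $d$. Since $\gamma\ln k=2\ln\ln k$, we get

$$\ln\frac{(RN+d)(RP+d)}{d^2}\ \ge\ \frac{1-\gamma}{1+\gamma}\ln\frac1\rho-\gamma\ln\frac{e}{\gamma\rho}-2-o(1)\ =\ \ln k-O(\ln\ln k).$$

Finally, $d=\Theta(M_n)$, $d=O(P)$ and $R=O(\log\log n)$. The second inequality follows. ∎

**Corollary 1.** *Suppose an algorithm approximates FFA within $0.49$, with probability at least $2/3$, using $M(\log n)^{O(1)}$ UNSAT calls on every instance with $M$ explanations. Then in the worst case it makes at least $nM/(\log n)^{O(1)}$ SAT calls.*

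### 3.2 Explanations Have Short Joint Descriptions

Writing out the border sets shows that at most $2^{(n+1)M}$ monotone functions have $M$ of them. We replace the factor $n+1$ in the exponent by $O(\log^2n)$. Put

$$s=\lfloor\log(2n^2)\rfloor,\qquad L=4+2s\log(n+1)=O(\log^2n).$$

The proof uses two familiar tools: an $\varepsilon$-net (Haussler and Welzl 1987), and the volume argument by which Fredman and Khachiyan (1996) find a short term or clause in a dual pair. Describing a set by its difference from one already known is also a standard counting device, used for instance under a VC-dimension assumption by Fox, Pach, and Suk (2024).

The volume argument controls a border set only on the coordinates that vary within an interval. The additional step here is to apply it to an unexplored interval of *maximum dimension*, which controls the remaining coordinates as well.

**Theorem 2.** *For all $n\ge2$ and $M\ge1$, at most $2^{(L-1)M}$ monotone functions $f$ on $n$ features have $M(f)=M$.*

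*Proof.* We describe $f$ by building a list of its border sets in two stages.

*First stage.* Call an interval *heavy* if more than $2n^2$ border sets touch it. We claim that some family of at most $\lfloor M/n\rfloor$ border sets touches every heavy interval.

If $M\le2n^2$, no interval is heavy. Otherwise, choose border sets greedily. By averaging, some border set touches at least a fraction $2n^2/M$ of the heavy intervals not yet touched. Since $M/n>4$, we have $\lfloor M/n\rfloor\ge3M/(4n)$. After $\lfloor M/n\rfloor$ choices, the number of untouched heavy intervals is therefore at most $3^ne^{-3n/2}<1$. This proves the claim.

Put these sets on the list, and write each of them out in full, together with whether it is true or false. Allowing blank entries, the number of possibilities is at most

$$(2^{n+1}+1)^{\lfloor M/n\rfloor}\le4^M .$$

*Second stage.* Call an interval *unexplored* if no listed set touches it. If a border set $T$ is unlisted, then $[T,T]$ is unexplored, since no other border set touches it. So unexplored intervals exist as long as the list is incomplete.

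Choose an unexplored interval $[X,Y]$ of maximum dimension, breaking ties by a fixed order on intervals. This choice depends only on the list, so a decoder can make it too. We show that some unlisted border set differs from $X$ or from $Y$ in at most $2s$ features.

By the first stage, $[X,Y]$ is not heavy. So at most $2n^2$ border sets touch it, and none of them is listed. Every true member of the interval contains a set of $\mathbb A$ that touches it. Every false member lies in a set of $\mathbb B$ that touches it. One of these border sets must account for at least a fraction $1/(2n^2)$ of the interval. There are two cases.

1. *The set is $A\in\mathbb A$.* Then $A\subseteq Y$ and $|A\setminus X|\le s$. Consider $[A,Y]$. A listed member of $\mathbb A$ touching it would also touch $[X,Y]$. No member of $\mathbb B$ touches it, because $A$ is true. Thus $[A,Y]$ is unexplored, and maximality of the dimension gives $|A|\ge|X|$. It follows that $|X\setminus A|\le|A\setminus X|\le s$.

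2. *The set is $B\in\mathbb B$.* Then $X\subseteq B$ and $|Y\setminus B|\le s$. Consider $[X,B]$. A listed member of $\mathbb B$ touching it would also touch $[X,Y]$. No member of $\mathbb A$ touches it, because $B$ is false. Thus $[X,B]$ is unexplored, and $|B|\le|Y|$. It follows that $|B\setminus Y|\le|Y\setminus B|\le s$.

Add this border set to the list. Describe it by giving the case and its symmetric difference with $X$ or $Y$, respectively. There are at most $2(n+1)^{2s}$ such descriptions.

Repeat the second stage until all $M$ border sets are listed. They determine $f$, so the number of functions is at most

$$4^M\bigl(2(n+1)^{2s}\bigr)^M=2^{(L-1)M}.\qquad∎$$

**Corollary 2.** *The class of monotone Boolean functions on $n$ variables whose prime DNF and prime CNF together have at most $M$ terms and clauses has $2^{O(M\log^2n)}$ members. In particular, its VC dimension is $O(M\log^2n)$.*

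**Remark.** The exponent is tight up to a factor $O(\log n)$, even for exponentially large $M$. By (1), there are $2^{\Omega(M_n\log n)}$ monotone functions with at most $M_n$ border sets.

### 3.3 Switching between AXp and CXp Enumeration by Weight

Give each monotone function $g$ on $n$ features the weight $\mu(g)=2^{-L\,M(g)}$. By Theorem 2, the total weight is at most $\sum_{M\ge1}2^{-M}=1$.

Fix a parameter $t\ge2$. At any moment, let $\mathcal V$ be the set of monotone functions consistent with all oracle answers so far. Call a set $S$ *likely* if

$$\mu(\{g\in\mathcal V:g(S)=1\})\ge\mu(\mathcal V)/t .$$

Call $S$ *uncovered* if it contains none of the AXp's found so far. The algorithm targets AXp's while some uncovered set is likely, and targets CXp's otherwise. It may switch many times, and it does not need to know $M$.

This is a weighted form of the halving method (Angluin 1988; Littlestone 1988), carried out with membership queries as in Hegedüs (1995). Unequal voting thresholds have been used before to trade one kind of query or error for another (Bshouty et al. 1993; Helmbold, Littlestone, and Long 2000). With the trivial count of monotone functions and polynomial $t$, the method would give only $O(nM/\log n)$ UNSAT calls. The improvement comes from Theorem 2.

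**Algorithm 1: Weighted Explanation Enumeration**

```
 1  (A', B') ← (∅, ∅)
 2  while true do
 3      if some uncovered set is likely then           ▷ target AXp's
 4          X ← a minimal uncovered likely set
 5          if Oracle(X) = UNSAT then
 6              call Oracle(X \ {i}) for each i in X,
                    stopping at the first UNSAT answer
 7              if all these answers are SAT then A' ← A' ∪ {X}
 8      else if some maximal uncovered set Y is not in B' then
 9          if Oracle(Y) = SAT then B' ← B' ∪ {Y}      ▷ target CXp's
10      else
11          return A' and the complements of the sets in B'
```

**Theorem 3.** *For every $t\ge2$ and every monotone $f$ with $M(f)=M$, Algorithm 1 returns all AXp's and all CXp's. It makes at most*

$$|\mathbb A|+\frac{2LM}{\log t}\quad\text{UNSAT calls}$$

*and at most*

$$n|\mathbb A|+|\mathbb B|+\frac{nLM}{\log t}+tLM\quad\text{SAT calls.}$$

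*Proof.* Subsets of uncovered sets are uncovered. So no proper subset of the set $X$ chosen in line 4 is likely at that time. Every iteration that does not return is of one of five types.

(a) *$X$ is false.* There is one SAT call. Since $X$ was likely, $\mu(\mathcal V)$ is multiplied by at most $1-1/t$.

(b) *$X$ is true and every $X\setminus\{i\}$ is false.* Then $X$ is an AXp, and it is new because it was uncovered. There is one UNSAT call, and there are at most $n$ SAT calls.

(c) *$X$ and some $X\setminus\{i\}$ are true.* There are two UNSAT calls and at most $n$ SAT calls. The set $X\setminus\{i\}$ was not likely at the start of the iteration, so the iteration multiplies $\mu(\mathcal V)$ by less than $1/t$.

(d) *$Y$ is false.* Every proper superset of $Y$ contains an AXp already found, so $Y$ is a new member of $\mathbb B$. There is one SAT call.

(e) *$Y$ is true.* There is one UNSAT call. The test in line 3 failed, so $Y$ was not likely, and $\mu(\mathcal V)$ is multiplied by less than $1/t$.

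The weight $\mu(\mathcal V)$ starts at no more than 1 and never increases. It never falls below $2^{-LM}$, because $f\in\mathcal V$. Hence there are at most $tLM$ iterations of type (a), and at most $LM/\log t$ of types (c) and (e) together. There are at most $|\mathbb A|$ iterations of type (b) and at most $|\mathbb B|$ of type (d). So the algorithm terminates, and adding up the calls gives both bounds.

On termination, every uncovered set lies in a member of $B'$ and is false. Every other set contains a member of $A'$ and is true. Since $A'\subseteq\mathbb A$ and $B'\subseteq\mathbb B$, this forces $A'=\mathbb A$ and $B'=\mathbb B$. ∎

Taking $t=2\sqrt n$ gives the main result.

**Corollary 3.** *All AXp's and CXp's, and hence the exact FFA of every feature, can be computed deterministically with $O(M\log n)$ UNSAT calls and $O(nM\log n)$ SAT calls.*

By Theorem 1, the first bound is optimal in the worst case up to a factor $O(\log n)$. Given the first bound, the second is optimal up to a polylogarithmic factor in $n$. Both statements remain true if randomization and an additive error of 0.49 are allowed.

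Taking $t=2^{2L/\varepsilon}$ spends more SAT calls to save further UNSAT calls.

**Corollary 4.** *For every $\varepsilon\in(0,1]$, all AXp's and CXp's can be computed deterministically with at most $|\mathbb A|+\varepsilon M$ UNSAT calls and $M\,n^{O((\log n)/\varepsilon)}$ SAT calls.*

**Remark.** With polynomially many calls per explanation, the number of UNSAT calls must depend on the CXp's as well as the AXp's. Let $q=\lfloor\sqrt n\rfloor$, and consider the functions with a single AXp, of size $q$. There are $\binom nq\ge n^{q/2}$ of them, and each has $M=q+1$. A deterministic algorithm making at most $T$ calls, at most $P$ of them UNSAT, has at most $(T+1)^P$ different runs. For $T=n^{O(1)}$, enumeration therefore needs $P=\Omega(M)$, although $|\mathbb A|=1$.

**Remark.** Applying Algorithm 1 to the dual function $S\mapsto1-f(\mathcal F\setminus S)$ exchanges the two kinds of answers. So $O(M\log n)$ SAT calls and $O(nM\log n)$ UNSAT calls also suffice.

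## 4 Conclusions

Enumerating formal explanations does not require a linear number of unsatisfiability proofs per explanation. Logarithmically many are enough, at the price of a nearly linear number of satisfiable calls. In the worst case that price is unavoidable, even for a coarse approximation of FFA.

The upper bounds use only monotonicity. They apply unchanged to the joint enumeration of minimal unsatisfiable subsets and minimal correction sets, and to that of maximal frequent and minimal infrequent itemsets.

Three questions remain open.

1. Algorithm 1 is not time-efficient, since it weighs all monotone functions consistent with the answers. We do not know whether a SAT-based hitting set enumerator can achieve the same counts.
2. The exponent in Theorem 2 may be improvable to $O(M\log n)$. The proof of Theorem 3 would then give a constant number of UNSAT calls per explanation.
3. We have nearly matched the trade-off of Theorem 1 at its two ends, but not in between. In particular, we do not determine the optimal total number of calls, which is the question asked by Kurz (2014).
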